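# Logarithmically Many Bounded Denoisers Recover All Leave-One-Out Counterfactuals of a Diffusion Ensemble, via a Dimension-Free Davie Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gifford attribute a generated sample by training diffusion models on coded halves of $N$ training points, dropping the models that saw a given point, and sampling again with the same noise. Their guarantee concerns the bias of the denoiser. We prove a guarantee for the samples. For every training algorithm whose denoisers are Borel and take values in the Euclidean unit ball, $O(\log N)$ models and $O(\log N)$ DDPM steps suffice to approximate the samples that the infinite ensemble would generate after retraining without each point. This holds with high probability for all $N$ points at once. The constants depend on the accuracy and, steeply, on the final signal-to-noise ratio, but not on the dimension, the data or the algorithm. Neither the number of models nor the number of equal steps can be reduced in order of $N$, and the statement is false for DDIM. The main tool is a dimension-free form of Davie's theorem on regularization by noise. It also gives path-by-path uniqueness for infinitely many independent Brownian motions with any bounded Borel $\ell^2$-valued drift.

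## 1 Introduction

A natural measure of the influence of a training point on a generated sample is the change in that sample when the point is deleted, the model is retrained, and the sampling noise is held fixed. Computing this for $N$ points appears to require $N$ retrainings. The *encoded ensembles* of Dai and Gifford [1] offer an exponential saving. About $\log N$ models are trained on overlapping halves of the data and averaged, and a point is deleted by ablating the models that saw it. The authors caution, however, that ablation may change a sample for reasons unrelated to the deleted point.

Two obstacles stand in the way of ruling this out. A trained denoiser comes with no useful Lipschitz constant, so the sampler might amplify a small ensemble error. Moreover, attribution selects the largest of $N$ changes, so a single amplified error among the $N$ ablations produces a false attribution.

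We overcome both obstacles for bounded denoisers and a stochastic sampler with fine steps. For most noise paths, *every* slightly perturbed sampling trajectory stays close to the unperturbed one, even if the perturbation is chosen after seeing the noise. The bound involves neither the smoothness of the denoiser nor the dimension.

### 1.1 Related work

Theorem 1 of [1] bounds the bias of an ablated denoiser at a fixed input. The sequel [2] studies the set of all leave-one-out samples empirically, under the name *counterfactual landscape*. Wang and Jia [3] estimate all $N$ average effects on a bounded scalar output from $O(\log N)$ random subsets. That argument does not control a sampler that feeds the average back into itself. Our use of Bessel's inequality is a version of the stability of bagging shown by Soloff, Barber and Willett [4]. Stability under shared noise has been studied for exact scores [5, 6].

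Zvonkin and Veretennikov [7] proved uniqueness of adapted solutions for Brownian motion with bounded measurable drift. Davie [8] proved the stronger *path-by-path* statement: for almost every noise path there is only one solution, adapted or not. His proof and that of Shaposhnikov [9] use nets in $\mathbb R^d$, so their constants depend on $d$.

For evolution equations in Hilbert space, uniqueness of adapted solutions is proved in [10] for bounded drift and almost every initial point, and in [11] for Hölder drift. The path-by-path results we know require rapidly decaying drift components [12] or a drift that acts pointwise [13].

Our iteration over short time windows follows Davie. The new step is a maximal inequality that uses no nets. It borrows Gross's differentiation of an $L^q$ norm [14] and the PAC-Bayesian idea of replacing a net by Gaussian smoothing [15].

### 1.2 Our Contributions

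1. We prove a dimension-free maximal inequality for bounded Borel fields integrated along shifted Brownian paths (Theorem 1).
2. We deduce dimension-free path-by-path stability, and extend Davie's theorem to bounded $\ell^2$-valued drifts (Theorem 2 and Corollary 1).
3. For bounded denoisers, at fixed accuracy and signal-to-noise ratio, we show that $O(\log N)$ models and DDPM steps recover the whole counterfactual landscape of the infinite ensemble (Theorem 3).
4. We show that both logarithms and the sampling noise are needed (Theorem 4).

## 2 Methods

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a tensor. The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_T$ may also depend on $T$.

The process $W$ is a standard Brownian motion in $\mathbb R^d$. Where we allow $d=\infty$, it is a sequence of independent Brownian motions in $\mathbb R^{\mathbb N}$, and shifts and drifts take values in $\ell^2$. All proofs are in Appendix A.

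### 2.2 We compare ablation with retraining under shared noise

A *denoiser* is a Borel map $f$ from $[0,T]\times\mathbb R^d$ to the unit ball of $\mathbb R^d$. It predicts a clean sample $x$ from the observation $tx+W_t$, so $t$ is the signal-to-noise ratio. Averaging these predictions is equivalent to averaging noise predictions.

Fix times $0=t_0<\dots<t_m=T$ with largest gap $h$. The *trajectory* of $f$ starts at $Z_0=0$ and follows

$$Z_t=Z_{t_k}+(t-t_k)f(t_k,Z_{t_k})+W_t-W_{t_k},\qquad t_k\le t\le t_{k+1}.\tag{1}$$

The generated sample is $Z_T/T$. After rescaling, (1) is the DDPM sampler [16] with the posterior variance $\tilde\beta$, started at zero signal-to-noise ratio.

A *training algorithm* maps a subset $S\subseteq\{1,\dots,N\}$ and a random seed $\omega$ measurably to a denoiser $f_{S,\omega}$. With $S$ uniform, define

$$f^0=\mathbb E f_{S,\omega},\qquad f^i=\mathbb E[f_{S,\omega}\mid i\notin S]\quad(1\le i\le N).$$

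These are the targets set in [1]. The denoiser $f^0$ is the infinite ensemble, and $f^i$ is exactly the infinite ensemble retrained without point $i$.

An *encoded ensemble* of even size $n$ gives the points distinct, uniformly random codes in $\{0,1\}^n$ of Hamming weight $n/2$. Model $j$ is trained, with an independent seed $\omega_j$, on the set $S_j$ of points whose $j$th bit is 1. Let $\hat f^0$ be the average of all $n$ models, and let $\hat f^i$ be the average of those with $i\notin S_j$.

We write $X^i$ and $Y^i$ for the trajectories of $f^i$ and $\hat f^i$. All are driven by the same $W$, which is independent of the ensemble.

### 2.3 Brownian noise averages a rough field uniformly over a ball of shifts

A small shift can change a measurable function completely. Its integral along a Brownian path changes only in proportion to the shift, even for the worst shift in an infinite-dimensional ball.

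**Theorem 1.** *Let $d,d'\in\mathbb N\cup\{\infty\}$, and let $B:[0,T]\times\mathbb R^d\to\mathbb R^{d'}$ be Borel with $|B|\le1$. Let $H$ be a separable Hilbert space, and let $\Lambda_t:H\to\mathbb R^d$ be linear maps of operator norm at most 1 such that each path $t\mapsto\Lambda_tv$ is continuous. Then for every $r>0$,*

$$\mathbb E\sup_{\|v\|\le r}\ \sup_{t\le T}\left|\int_0^t\big[B(s,W_s+\Lambda_sv)-B(s,W_s)\big]\,ds\right|^2\le Cr^2T.$$

### 2.4 For most noise paths, all small perturbations stay small

Fix $B$ as in Theorem 1 and a continuous path $w$. A path $\Delta$ on an interval $[0,u]\subseteq[0,T]$ is an *$\eta$-perturbation of $w$* if it is 2-Lipschitz, $|\Delta_0|\le\eta$, and

$$|\Delta_t-\Delta_s|\le2\left|\int_s^t\big[B(a,w_a+\Delta_a)-B(a,w_a)\big]\,da\right|+\eta\qquad(0\le s<t\le u).\tag{2}$$

The basic example is the difference of two approximate solutions with drift $B$ and the same noise. We do not require $\Delta$ to be adapted.

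**Theorem 2.** *For every $T>0$ there is an exponent $1\le p\le e^{C(1+T)}$ with the following property. For all $d,d',B$ as in Theorem 1 and all $\varepsilon\in(0,1)$, with probability at least $1-Ce^{-c\log^2(1/\varepsilon)}$, every $\varepsilon^p$-perturbation of $W$ satisfies $\sup_t|\Delta_t|\le\varepsilon$.*

**Corollary 1.** *Let $b:[0,T]\times\mathbb R^{\mathbb N}\to\ell^2$ be bounded and Borel, and let $x\in\mathbb R^{\mathbb N}$. For almost every path $w$ of a sequence of independent Brownian motions, the equation*

$$z_t=x+\int_0^tb(s,z_s)\,ds+w_t$$

*has exactly one continuous solution on $[0,T]$.*

## 3 Results

### 3.1 Logarithmically many models recover every counterfactual

With enough models and steps, each ablation has nearly the same effect as the corresponding retraining. In addition, the number of points that noticeably affect a sample is bounded independently of $N$ and $d$.

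**Theorem 3.** *For every $T>0$ there are constants $C_T$ and $a_T\le e^{C(1+T)}$ such that the following holds for all finite $d$ and $N$, all training algorithms as in Section 2.2, and all $\varepsilon\in(0,1)$. Suppose that*

$$\min\{n,\,1/h\}\ge C_T\,\varepsilon^{-a_T}\log(2N).$$

*Then with probability at least $1-\varepsilon$ over the codes, the seeds and the sampling noise:*

1. *$\sup_t|Y^i_t-X^i_t|\le\varepsilon$ for every $i=0,1,\dots,N$.*
2. *At most $C_T\varepsilon^{-a_T}$ points $i$ satisfy $\sup_t|X^i_t-X^0_t|>\varepsilon$.*

On this event, every measured influence $|Y^i_T-Y^0_T|$ is within $2\varepsilon$ of the retraining influence $|X^i_T-X^0_T|$. The point ranked first by ablation therefore has retraining influence within $4\varepsilon$ of the maximum.

### 3.2 Both logarithms and the sampling noise are needed

In our coordinates, the deterministic DDIM sampler [17] is $Z_{t_k}=\sqrt{t_k}\,U_k$, where $U_0$ is standard Gaussian and

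$$U_{k+1}=U_k+\big(\sqrt{t_{k+1}}-\sqrt{t_k}\big)f(t_k,Z_{t_k}).$$

**Theorem 4.**

1. *Let $N\ge16$ and $\varepsilon\le T/3$. Suppose a procedure trains $n$ models on adaptively chosen subsets with fresh seeds, and sees only the resulting denoisers and $W$. If, for every training algorithm, it estimates all $X^i_T$ within $\varepsilon$ with probability at least $1/2$, then $n\ge T^2\log N/(36\varepsilon^2)$.*
2. *Suppose (1) has $m\ge4$ equal steps and $N\ge2^{m+2}$. For every size of encoded ensemble, some training algorithm has $\max_i|Y^i_T-X^i_T|\ge T/2$ with probability at least $1/2$.*
3. *The conclusion of statement 2 also holds for DDIM, for every $N\ge2$ and every time grid with $t_1\le T/4$.*

## 4 Discussion

For bounded denoisers, at fixed accuracy and signal-to-noise ratio, $\Theta(\log N)$ models are necessary and sufficient to recover the counterfactual landscape of the infinite ensemble. The random codes of [1] attain this order without modification. The guarantee comes from the noise injected during sampling, which takes the place of a smoothness assumption on the networks.

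### 4.1 Limitations and Future work

Our bounds are sharp in $N$ only. The exponent $a_T$ is exponential in $T$, while the lower bound has exponent 2. If predictions have norm up to $R$ and the final noise level is $\sigma$, then $T=R^2/\sigma^2$. This is large for images, so Theorem 3 does not certify the ensemble sizes used in practice.

As in [1], the ground truth is the retrained infinite ensemble, which may differ from a single retrained model. We do not cover a final noiseless denoising step or the Jacobian approximation of [1]. Corollary 1 does not include the unbounded linear term present in [10–13].

### 4.2 Statement on Broader Impact

Counterfactual samples may be offered as evidence about the use of training data. Our results give conditions under which ablation measures such counterfactuals faithfully, and examples in which it does not.

# Appendix

## A Proofs

We use the following standard facts.

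**(F1)** For $\gamma=\mathcal N(0,\sigma^2I)$, we have $\mathrm{KL}(\nu\|\gamma)\le\frac{\sigma^2}2\int|\nabla\log\frac{d\nu}{d\gamma}|^2d\nu$ [14] and $\mathrm{Var}_\gamma\varphi\le\sigma^2\int|\nabla\varphi|^2d\gamma$.

**(F2)** Hilbert-space martingale differences with $|D_k|\le a_k$ satisfy $\Pr(\max_l|\sum_{k\le l}D_k|\ge x)\le2\exp(-x^2/(2\sum_ka_k^2))$ [18, Theorem 3.5].

**(F3)** For a uniform permutation $\pi$ of $\{1,\dots,n\}$ and functions $\varphi_j\ge0$, we have $\mathbb E\prod_j\varphi_j(\pi(j))\le\prod_j(\mathbb E\,\varphi_j(\pi(j))^2)^{1/2}$ [19].

**(F4)** Suppose $Z-W$ is the integral of an adapted process of norm at most 1. If a set of paths on $[0,T]$ has Wiener measure $\delta$, then $Z$ lies in it with probability at most $e^{T/2}\sqrt\delta$. This follows from Girsanov's theorem and Cauchy–Schwarz. It also holds conditionally for the increments after a stopping time.

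**(F5)** A supremum of a jointly Borel function over a Polish parameter is universally measurable, and is approached by measurable choices of the parameter [20, Theorems 18.1 and 21.10]. All filtrations are completed.

### A.1 Theorem 1

#### A decomposition of the noise by scale

Let $d,d'$ be finite, and put $s_j=1+j/M$ for $1\le j\le M$. The standard Gaussian vectors $W_{s_j}/\sqrt{s_j}$ have correlations $\exp(-|\log(s_i/s_j)|/2)$.

Let $\xi$ be a standard normal variable. For $0<\tau<1$, define $z(\tau)$ by $\Pr(|\xi|\le z(\tau))=\tau$, and set

$$\Sigma_\tau(i,j)=\exp\left(-\frac{\log^2(s_i/s_j)}{8z(\tau)^2}\right).$$

These matrices are positive semidefinite with unit diagonal. Since $\mathbb Ee^{-\lambda/\xi^2}=e^{-\sqrt{2\lambda}}$, the integral $\int_0^1\Sigma_\tau\,d\tau$ is the correlation matrix above.

We have $|\log(s_i/s_j)|\ge|i-j|/(2M)$. Each row sum of $\Sigma_\tau/M$ is therefore at most $\min\{1,\,1/M+\sqrt{32\pi}\,z(\tau)\}$. Also $\tau\ge\frac23\min\{z(\tau),1\}$. Hence, with $\kappa=20$,

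$$\|\Sigma_\tau\|_{\rm op}\le\kappa\tau M\qquad(\tau\ge1/M).\tag{3}$$

Let $U^\tau\in(\mathbb R^d)^M$ be the centered Gaussian process with $U^1=0$, independent increments as $\tau$ decreases, and covariance $\int_\tau^1\Sigma_\sigma\,d\sigma\otimes I$. Then $U^0$ has the law of $(W_{s_j}/\sqrt{s_j})_j$. Define

$$\mathcal A=\tfrac12\sum_{i,j}\Sigma_\tau(i,j)\,\nabla_{u_i}\!\cdot\nabla_{u_j},\qquad\Gamma(\varphi)=\sum_{i,j}\Sigma_\tau(i,j)\langle\nabla_{u_i}\varphi,\nabla_{u_j}\varphi\rangle.$$

For smooth $\varphi$ with bounded derivatives, Itô's formula gives

$$\frac d{d\tau}\mathbb E\,\varphi(\tau,U^\tau)=\mathbb E\,(\partial_\tau-\mathcal A)\varphi(\tau,U^\tau).\tag{4}$$

By (3), for $\tau\ge1/M$ and scalar or vector-valued functions $\varphi_j$,

$$\Gamma\Big(\frac1M\sum_j\varphi_j(u_j)\Big)\le\frac{\kappa\tau}M\sum_j|\nabla\varphi_j(u_j)|^2.\tag{5}$$

Let $P_a$ denote convolution with $\mathcal N(0,aI)$. For a standard Gaussian vector $g$, we have $\nabla P_ab(x)=a^{-1/2}\,\mathbb E[b(x+\sqrt a\,g)g^\top]$. Bessel's inequality then gives

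$$|\nabla P_ab|^2\le1/a\qquad\text{whenever }|b|\le1.\tag{6}$$

#### The finite-dimensional inequality

**Lemma 1.** *Let $r\le1/200$ and $M\ge r^{-2}$. Let $b_j:\mathbb R^d\to\mathbb R^{d'}$ be smooth with bounded derivatives and $|b_j|\le1$. Let $\Lambda_j$ be linear maps from a Euclidean space to $\mathbb R^d$ with $\Lambda_j\Lambda_j^\top=I$. Put*

$$\Phi(v)=\frac1M\sum_jP_{1/M}b_j\big(U_j^{1/M}+\Lambda_jv\big).$$

*Then $\mathbb E\sup_{|v|\le r}|\Phi(v)-\Phi(0)|^2\le Cr^2$.*

*Proof.* At scale $\tau$, half of the remaining variance smooths $b_j$ and the other half randomizes the shift. Set

$$\beta_j=P_{\tau/2}b_j(u_j+\Lambda_jy),\qquad G(\tau,u,y)=\frac1M\sum_j\beta_j,\qquad\gamma_\tau=\mathcal N(0,\tfrac\tau2I).$$

Then

$$\Phi(v)=\int G(1/M,U^{1/M},v+y)\,\gamma_{1/M}(dy).\tag{7}$$

Let $\bar G=\int G(r^2,U^{r^2},y)\,\gamma_{r^2}(dy)$.

**Step 1: scales $r^2\le\tau\le1$.** Fix $y$ and define

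$$K(\tau,u)=\frac1M\sum_j\nabla P_{\tau-r^2/2}\,b_j(u_j+\Lambda_jy)\,\Lambda_j,$$

$$e_l(\tau)=\frac1M\sum_j\mathbb E\big|\nabla^lP_{\tau-r^2/2}\,b_j(U^\tau_j+\Lambda_jy)\big|^2.$$

We have $K(r^2,u)=\nabla_yG(r^2,u,y)$ and $(\partial_\tau-\mathcal A)K=0$. Thus $(\partial_\tau-\mathcal A)|K|^2=-\Gamma(K)$. The same computation and (4) give $e_l'=-e_{l+1}$. Right multiplication by $\Lambda_j$ preserves Hilbert–Schmidt norms. Using (4), (5), integration by parts and (6), we obtain

$$\mathbb E|K(r^2,U^{r^2})|^2\le e_1(1)+\kappa\int_{r^2}^1\tau e_2\,d\tau\le e_1(1)+\kappa\big(r^2e_1(r^2)+e_0(r^2)\big)\le2+3\kappa.$$

The variance bound in (F1) now yields

$$\mathbb E\int|G(r^2,U^{r^2},y)-\bar G|^2\,\gamma_{r^2}(dy)\le31r^2.\tag{8}$$

**Step 2: a pointwise inequality for $1/M\le\tau\le r^2$.** Condition on $U^{r^2}$, so that $\bar G$ is constant. Put

$$\mathcal L=\partial_\tau+\tfrac14\nabla_y\!\cdot\nabla_y-\mathcal A,\qquad V=\frac1M\sum_j(1-|\beta_j|^2),\qquad D=\frac1M\sum_j|\nabla_{u_j}\beta_j|^2.$$

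On a function of $\tau$ and $x=u_j+\Lambda_jy$, the operator $\mathcal L$ acts as $\partial_\tau-\frac14\nabla_x\!\cdot\nabla_x$. Together with (5), this gives

$$\mathcal LG=0,\qquad\mathcal LV=D/2,\qquad\Gamma(G)\le\kappa\tau D,\qquad\Gamma(V)\le4\kappa\tau D.$$

Define

$$F=\sqrt{r^2+|G-\bar G|^2}+5\kappa rV\ \ge\ r.$$

As a function of $G$, the square root is 1-Lipschitz and has Hessian between $0$ and $I/r$. In the chain rule for $\mathcal L$, the second-order term in $y$ is therefore nonnegative, and the one in $u$ is at least $-\Gamma(G)/(2r)$. Since $\tau\le r^2$ and $10\kappa r\le1$,

$$\mathcal LF\ge-\frac{\kappa\tau D}{2r}+\frac{5\kappa rD}2\ge2\kappa rD,\qquad\Gamma(F)\le(1+10\kappa r)^2\kappa\tau D\le4\kappa\tau D.$$

With $q=q(\tau)=1+r^2/\tau\ge2$, it follows that

$$\mathcal LF\ge\frac{q-1}2\,\frac{\Gamma(F)}F.\tag{9}$$

**Step 3: a monotone norm.** Let

$$\Psi(\tau,u)=\Big(\int F^q\,d\gamma_\tau\Big)^{2/q},$$

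and let $\nu$ be the probability measure proportional to $F^q\gamma_\tau$. Differentiating the exponent, the function and the Gaussian measure gives

$$\frac{\partial_\tau\Psi}{2\Psi}=\frac{q'}{q^2}\mathrm{KL}(\nu\|\gamma_\tau)+\int\frac{(\partial_\tau+\frac14\nabla_y\!\cdot\nabla_y)F}F\,d\nu+\frac{q-1}4\int\frac{|\nabla_yF|^2}{F^2}\,d\nu.$$

By (F1), $\mathrm{KL}(\nu\|\gamma_\tau)\le\frac{\tau q^2}4\int|\nabla_yF|^2F^{-2}d\nu$. Since $q'=-(q-1)/\tau$, the first and third terms have a nonnegative sum.

The map $x\mapsto x^{2/q}$ is concave, so

$$\frac{\mathcal A\Psi}{2\Psi}\le\int\Big(\frac{\mathcal AF}F+\frac{q-1}2\,\frac{\Gamma(F)}{F^2}\Big)d\nu.$$

Subtracting and using (9) gives $(\partial_\tau-\mathcal A)\Psi\ge0$. We apply (4) conditionally on $U^{r^2}$. Since $q(r^2)=2$ and $0\le V\le1$, inequality (8) yields

$$\mathbb E\,\Psi(1/M,U^{1/M})\le\mathbb E\,\Psi(r^2,U^{r^2})\le Cr^2.\tag{10}$$

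**Step 4: the supremum.** The translate of $\gamma_\tau$ by $v$ has a density with respect to $\gamma_\tau$ whose $L^{q/(q-1)}(\gamma_\tau)$ norm is

$$\exp\Big(\frac{|v|^2}{\tau(q-1)}\Big)=e^{|v|^2/r^2}.$$

By (7), the bound $|G-\bar G|\le F$ and Hölder's inequality,

$$|\Phi(v)-\bar G|\le e\,\Psi(1/M,U^{1/M})^{1/2}$$

for all $|v|\le r$ simultaneously. The lemma follows from (10). ∎

#### Passing to the limit

Write $A(s,t)=\sup_{\|v\|\le r}\big|\int_s^t[B(u,W_u+\Lambda_uv)-B(u,W_u)]\,du\big|$.

First let $d,d'$ be finite, and let $B$ be smooth with bounded derivatives. We claim that

$$\|A(a,2a)\|_{L^2}\le Cr\sqrt a\qquad(0<a\le T/2).\tag{11}$$

If $r/\sqrt a>1/200$, this follows from $A(a,2a)\le2a$.

Otherwise, use Brownian scaling with $b_j(x)=B(as_j,\sqrt{as_j}\,x)$, the contractions $L_j=\Lambda_{as_j}/\sqrt{s_j}$, and the radius $r/\sqrt a$. Restrict the $L_j$ to the orthogonal complement of their common kernel, which has finite dimension. Extend them by $(v,v')\mapsto L_jv+(I-L_jL_j^\top)^{1/2}v'$. The extended maps satisfy the hypothesis of Lemma 1, and extending can only increase the supremum.

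Since $B$ is Lipschitz, replacing $P_{1/M}b_j(U_j^{1/M}+\cdot)$ by $b_j(U_j^0+\cdot)$ changes the supremum by $o(1)$ in $L^2$ as $M\to\infty$. The resulting Riemann sums converge for each $v$, so Fatou's lemma gives (11). Summing over $a=T2^{-l}$ with $l\ge1$ yields

$$\|A(0,T)\|_{L^2}\le Cr\sqrt T.\tag{12}$$

Now take general $B,d,d'$, and let $v$ be a measurable function of $W$ with $\|v\|\le r$. Let $\mu$ be the sum of the expected occupation measures of $(s,W_s)$ and $(s,W_s+\Lambda_sv)$. This is a finite Borel measure. Hence $B$ is an $L^2(\mu)$ limit of smooth fields with bounded derivatives and norm at most 1, each involving finitely many input and output coordinates. Each approximant satisfies (12), so the integral for $B$ at this $v$ has $L^2$ norm at most $Cr\sqrt T$. By (F5), (12) holds in general.

Finally, $A(0,t)\le A(0,T)+A(t,T)$. The Markov property and (12) give

$$A(0,t)\le\mathbb E[A(0,T)\mid\mathcal F_t]+Cr\sqrt T.$$

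Since $A(0,t)$ is continuous in $t$, Doob's $L^2$ inequality completes the proof. ∎

### A.2 Theorem 2 and Corollary 1

Extend $B$ by zero after time $T$, and allow perturbations on any interval $[0,u]$. Define

$$\rho(t)=\sup\{|\Delta_u|:\ u\le t,\ \Delta\text{ is an }\eta\text{-perturbation of }W\text{ on }[0,u]\}.$$

This process is adapted and nondecreasing, with $\rho(0)=\eta$. It is 2-Lipschitz because restrictions of perturbations are perturbations.

**Lemma 2.** *There are universal constants $c_1\in(0,1)$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer, $\eta\le2^{-L}$, $r\ge2^{-L/3}$ and $\theta=c_1/L^2$. For every bounded stopping time $\sigma$, on the event $\rho(\sigma)\le r$,*

$$\Pr\big(\rho(\sigma+\theta)<(1+1/L)\,r\ \big|\ \mathcal F_\sigma\big)\ge1/2.$$

*Proof.* Let $\mathcal D_l$ be the partition of $I=[\sigma,\sigma+\theta]$ into $2^l$ equal intervals. For a continuous path $\Delta$ on $I$, let $Q_l(\Delta)$ be the sum of its squared increments over $\mathcal D_l$. Put

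$$[\Delta]^2=\sum_{l\ge1}\frac{(L+l)^2}L\,Q_l(\Delta),\qquad\|\Delta\|^2=2|\Delta_\sigma|^2+2[\Delta]^2.$$

Since $\sum_{l\ge1}L/(L+l)^2\le1$, binary expansion and Cauchy–Schwarz give $|\Delta_t-\Delta_\sigma|\le\sum_l\sqrt{Q_l}\le[\Delta]$. The continuous paths of finite norm therefore form a separable Hilbert space on which evaluations are contractions.

For an interval $J=[a,b]$ equal to $I$ or belonging to some $\mathcal D_l$, set

$$A_J=\sup_{\|\Delta\|\le2r}\ \sup_{t\in J}\Big|\int_a^t[B(s,W_s+\Delta_s)-B(s,W_s)]\,ds\Big|.$$

Theorem 1 and the strong Markov property give $\mathbb E[A_J^2\mid\mathcal F_\sigma]\le C_0r^2|J|$ for a universal $C_0\ge1$. By Markov's inequality, with conditional probability at least $1/2$,

$$A_I^2\le4C_0r^2\theta\qquad\text{and}\qquad\sum_{l=1}^L\sum_{J\in\mathcal D_l}A_J^2\le4C_0Lr^2\theta.\tag{13}$$

Assume (13), and let $\Delta$ be an $\eta$-perturbation on $[0,u]$ with $u\in I$. For $s\in[\sigma,u]$, consider the stopped path $\Delta^s_t=\Delta_{t\wedge s}$ on $I$. The Lipschitz bound gives $Q_l(\Delta^s)\le4\cdot2^{-l}$. By dominated convergence, $s\mapsto[\Delta^s]$ is continuous. It vanishes at $s=\sigma$.

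Suppose $[\Delta^s]\le r$. Then $\|\Delta^s\|\le2r$, so by (2) the increment of $\Delta^s$ over any $J$ is at most $2A_J+\eta$. We use this for $l\le L$ and the Lipschitz bound for $l>L$:

$$[\Delta^s]^2\le4L\big(32C_0Lr^2\theta+2^{L+2}\eta^2\big)+CL2^{-L}\le128C_0c_1r^2+CL2^{-L}.$$

For $c_1=1/(512C_0)$ and large $L_0$, this is at most $r^2/2$. By continuity, $[\Delta^s]$ never reaches $r$. Consequently

$$|\Delta_u|\le r+2A_I+\eta\le r+\frac r{4L}+\frac r{2L}.$$

Taking the supremum over $u$ and $\Delta$ proves the lemma. ∎

#### Iterating the windows

Let $L,\eta,\theta$ be as in Lemma 2, and suppose $\rho(t)\le2^{-L/3}$ at a deterministic time $t$. Set $r_j=2^{-L/3}(1+1/L)^j$, $\sigma_0=t$, and

$$\sigma_{j+1}=(\sigma_j+\theta)\wedge\inf\{s\ge\sigma_j:\rho(s)\ge r_{j+1}\}.$$

By continuity, $\rho(\sigma_j)\le r_j$. By Lemma 2, each step has the full length $\theta$ with conditional probability at least $1/2$.

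Take $j_*=\lfloor L^2/20\rfloor$, so that $r_{j_*}\le2^{-L/4}$. By the Azuma–Hoeffding inequality, at least $j_*/4$ of the first $j_*$ steps have full length, except with probability $e^{-j_*/8}$. For large $L_0$, these steps cover a time of at least $T_0:=c_1/100$. Thus

$$\Pr\big(\rho(t)\le2^{-L/3},\ \rho(t+T_0)>2^{-L/4}\big)\le e^{-cL^2}.\tag{14}$$

Let $k=\lceil T/T_0\rceil$, $L_*=\lceil4\log_2(1/\varepsilon)\rceil$, $p=5\cdot2^k$ and $\eta=\varepsilon^p$. We may assume $L_*\ge L_0$ and $\varepsilon\le1/2$, since otherwise the theorem is vacuous for large $C$. Then $\eta\le2^{-2^kL_*}$.

Apply (14) on $k$ successive blocks of length $T_0$, with $L=2^{k-1}L_*,\dots,2L_*,L_*$. The bounds chain together because $2^{-L/4}\le2^{-(L/2)/3}$. We obtain $\rho(T)\le2^{-L_*/4}\le\varepsilon$, except with probability $\sum_{j\ge0}e^{-c4^jL_*^2}\le Ce^{-cL_*^2}$. ∎

#### Corollary 1

By translation and scaling, assume $x=0$ and $|b|\le1$. Let $X$ be a sequence of independent Brownian motions under a measure $\mathbb Q$. By Girsanov's theorem, $w_t=X_t-\int_0^tb(s,X_s)\,ds$ is such a sequence under an equivalent measure.

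The path $X$ solves the equation driven by $w$. For any other solution $z$, the difference $z-X$ is a $0$-perturbation of $X$ for the field $B=b$. Theorem 2 with $\varepsilon\to0$ shows that, almost surely, every such perturbation vanishes. ∎

### A.3 Theorem 3

We may draw the codes independently. This changes the probability of any event by at most the collision probability, which is at most $N^22^{-n/2}$.

#### The ensemble error concentrates

**Lemma 3.** *For all $i,t,x$, we have $\mathbb E\exp\big(\frac n{128}|\hat f^i(t,x)-f^i(t,x)|^2\big)\le2$.*

*Proof.* If $i\ge1$, condition on the code of $i$. Let $n'\in\{n/2,n\}$ be the number of surviving models. For these models put $D_j=f_{S_j,\omega_j}(t,x)-f^i(t,x)$. These vectors are centered and have norm at most 2, but they are dependent.

Each remaining code has the law of $(\mathbf 1\{\pi(j)\le n/2\})_j$ for a uniform permutation $\pi$. We apply (F3) to one training point at a time. Each application replaces a function by its root mean square over one bit. Since the seeds are independent, we obtain, for $\varphi_j\ge0$,

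$$\mathbb E\prod_j\varphi_j(D_j)\le\prod_j\big(\mathbb E\,\varphi_j(D_j)^2\big)^{1/2}.$$

Take $\varphi_j=e^{\langle g,\cdot\rangle}$, average over $g\sim\mathcal N(0,2\lambda I)$, and use Jensen's inequality. With independent copies $D_j'$, this gives

$$\mathbb Ee^{\lambda|\sum_jD_j|^2}\le\Big(\mathbb Ee^{4\lambda|\sum_jD_j'|^2}\Big)^{1/2}.$$

For $\lambda=1/(64n')$, integrating the tail bound (F2) shows that the right side is at most $\sqrt3$. ∎

#### The discretization error concentrates

For $t_k\le s<t_{k+1}$, define

$$b_i(s,x)=f^i\big(t_k,\sqrt{t_k/s}\;x\big),$$

with $b_i=f^i(0,0)$ on the first interval. Write $\underline s=t_k$. The next argument is a discrete forward–backward martingale decomposition in the spirit of Lyons and Zheng [21].

**Lemma 4.** *For every $i$ and $x>0$,*

$$\Pr\Big(\sup_{t\le T}\Big|\int_0^t[b_i(s,W_s)-f^i(\underline s,W_{\underline s})]\,ds\Big|>x+2h\Big)\le4e^{-x^2/(72hT)}.$$

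*Proof.* The first interval contributes zero. For $k\ge1$, put $U_s=W_s/\sqrt s$ and $\varphi(u)=f^i(t_k,\sqrt{t_k}\,u)$. On the $k$th interval the integrand is $\varphi(U_s)-\varphi(U_{t_k})$.

Given $U_{\sqrt{t_ks}}$, the vectors $U_s$ and $U_{t_k}$ have the same conditional law. Let $\mu_s$ be the common conditional mean of $\varphi$, and set

$$D_k^+=\int_{t_k}^{t_{k+1}}(\varphi(U_s)-\mu_s)\,ds,\qquad D_k^-=\int_{t_k}^{t_{k+1}}(\varphi(U_{t_k})-\mu_s)\,ds.$$

By the Markov property, the $D_k^+$ are martingale differences in forward time, and the $D_k^-$ are martingale differences in backward time. Both have norm at most $2(t_{k+1}-t_k)$.

Apply (F2) to each sequence at level $x/3$. A forward partial sum of the $D_k^-$ is a difference of two backward partial sums. An incomplete interval contributes at most $2h$. ∎

Let $p$ be the exponent of Theorem 2, and put $\varepsilon_1=\varepsilon^p/2$ and $\eta=\varepsilon_1^p/6$. Let $\mathcal E$ be the event that

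$$\sup_t\Big|Z_t-W_t-\int_0^tb_i(s,Z_s)\,ds\Big|\le\eta\qquad\text{for all }i\text{ and }Z\in\{X^i,Y^i\}.\tag{15}$$

For $Z=X^i$, the left side is the functional in Lemma 4 evaluated along $Z$. For $Z=Y^i$, it is at most that functional plus $\int_0^T|\hat f^i-f^i|(\underline s,Z_{\underline s})\,ds$. Along a Brownian path independent of the ensemble, this last integral exceeds $\eta/2$ with probability at most $2e^{-n\eta^2/(512T^2)}$, by Lemma 3 and Jensen's inequality.

We apply (F4) conditionally on the ensemble, average over the ensemble, and take a union bound. For $h\le\eta/8$, this gives

$$\Pr(\mathcal E^c)\le CNe^{T/2}\big(e^{-c\eta^2/(hT)}+e^{-cn\eta^2/T^2}\big).\tag{16}$$

#### Few training points become active

Let $\chi_i(S)$ equal $1$ if $i\notin S$ and $-1$ otherwise. The functions $1,\chi_1,\dots,\chi_N$ are orthonormal, and $f^i-f^0=\mathbb E[\chi_if_{S,\omega}]$. Put $g_i=b_i-b_0$. By Bessel's inequality, the field

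$$B=(b_0,g_1,\dots,g_N)$$

satisfies $|B|\le1$. Define the stopping times

$$\sigma_i=\inf\Big\{t\le T:\Big|\int_0^tg_i(s,X^0_s)\,ds\Big|\ge\eta\Big\},$$

with $\inf\emptyset=\infty$. In particular $\sigma_0=\infty$. By Cauchy–Schwarz, on every path,

$$\#\{i:\sigma_i\le T\}\le\frac T{\eta^2}\sum_i\int_0^T|g_i(s,X_s^0)|^2\,ds\le\frac{T^2}{\eta^2}.\tag{17}$$

#### One stability event covers all points before activation

Assume $\mathcal E$, and let $Z\in\{X^i,Y^i\}$. Suppressing the time argument,

$$b_i(Z)-b_0(X^0)=[b_0(Z)-b_0(X^0)]+[g_i(Z)-g_i(X^0)]+g_i(X^0).$$

Each bracket is a block of $B(Z)-B(X^0)$, or is zero. The integral of the last term over any subinterval of $[0,\sigma_i\wedge T]$ has norm at most $2\eta$. The errors in (15) add at most $4\eta$ to an increment. Hence $Z-X^0$ is a $6\eta$-perturbation of $X^0$ on $[0,\sigma_i\wedge T]$, for the same field $B$ for every $i$.

Theorem 2 and (F4) show that, on $\mathcal E$ and outside a single event of probability at most $Ce^{T/2}e^{-c\log^2(1/\varepsilon_1)}$,

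$$|X^i_t-X^0_t|\le\varepsilon_1\quad\text{and}\quad|Y^i_t-X^0_t|\le\varepsilon_1\qquad\text{for all }i\text{ and }t\le\sigma_i\wedge T.\tag{18}$$

#### Active points are followed separately

Suppose $\sigma_i\le T$ and that (15) and (18) hold. At time $\sigma_i$ we have $|Y^i-X^i|\le2\varepsilon_1=\varepsilon^p$. From then on, $Y^i-X^i$ is an $\varepsilon^p$-perturbation of $X^i$ for the field $b_i$, since $4\eta\le\varepsilon^p$.

Apply Theorem 2 and (F4) conditionally at $\sigma_i$, translating the field in time and space. The conditional probability that any such perturbation exceeds $\varepsilon$ is at most $Ce^{T/2}e^{-c\log^2(1/\varepsilon)}$. By (17), $\sum_i\Pr(\sigma_i\le T)\le T^2/\eta^2$. The total failure probability of the two stages is therefore at most

$$Ce^{T/2}\big(1+T^2/\eta^2\big)\,e^{-c\log^2(1/\varepsilon)}.$$

Since $\eta^{-2}=36\cdot4^p\,\varepsilon^{-2p^2}$, this is at most $\varepsilon/2$ for all $\varepsilon\le\varepsilon_0(T)$. With $a_T=2p^2+1$ and $C_T$ large, we have $h\le\eta/8$, and (16) and the collision probability sum to at most $\varepsilon/2$.

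This proves statement 1, and statement 2 follows from (17) and (18). For $\varepsilon>\varepsilon_0(T)$, apply the result at $\varepsilon_0(T)$ and enlarge $C_T$. ∎

### A.4 Theorem 4

#### Statement 1

Let $d=1$ and $a=3\varepsilon/T$, and draw a point $i_*$ uniformly. Training on $S$ returns a constant denoiser, equal to $\pm1$ with mean $a\chi_{i_*}(S)$. Then $X^i_T-W_T=3\varepsilon\,\mathbf 1\{i=i_*\}$, so successful estimates identify $i_*$.

The outcome of each training run has divergence at most $a^2$ from a fair sign. The $n$ runs therefore carry at most $na^2$ nats about $i_*$. Fano's inequality gives $na^2\ge\frac12\log N-\log2\ge\frac14\log N$. ∎

#### Statement 2

Let $d=1$, and let $\omega$ be uniform on $[-1,1]$. Given a table of signs $\zeta$ and a width $\lambda>0$, define

$$f_{S,\omega}(0,x)=\omega,\qquad f_{S,\omega}(t_k,x)=\zeta_{k,\lfloor x/\lambda\rfloor}\quad(k\ge1).$$

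The algorithm ignores the data, so all $X^i$ coincide.

Let $\alpha_i=\hat f^i(0,0)$. Since the codes are distinct, almost surely $\alpha_i-\alpha_j\notin2\mathbb Z$ for $1\le i<j\le N$. For $k\ge1$, we have $Y^i_{t_k}-Y^j_{t_k}\in h(\alpha_i-\alpha_j+2\mathbb Z)$. With probability tending to 1 as $\lambda\to0$, the $N$ trajectories therefore read distinct entries of the table, whatever those entries are.

Fill the table with independent fair signs. The trajectories then read $N$ independent sign sequences of length $m-1$. Both constant sequences occur, except with probability at most $2e^{-8}$. The corresponding endpoints differ by at least $2T-4h\ge T$, so one of them is at distance at least $T/2$ from $X^0_T$. Averaging gives a fixed table with the required property. ∎

#### Statement 3

Let $d=2$. With $\omega$ as above, define

$$f_{S,\omega}(0,x)=(\omega,0),\qquad f_{S,\omega}(t_k,\sqrt{t_k}\,u)=(0,\zeta_{\lfloor u_1/\lambda\rfloor})\quad(k\ge1).$$

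Under every $f^i$, the first coordinate of $U_k$ never moves. Under $\hat f^i$, it moves once, by $\sqrt{t_1}\,\alpha_i$, where $\alpha_i$ is the mean of the surviving seeds. These shifts are almost surely distinct and nonzero.

For a random table, some ablated trajectory thus reads the opposite sign from the common retrained trajectory, with probability tending to $1-2^{-N}\ge3/4$ as $\lambda\to0$. Its endpoint then has error at least $2\sqrt T(\sqrt T-\sqrt{t_1})\ge T$. Averaging again fixes the table. ∎

## References

[1] Z. Dai, D. K. Gifford. Training data attribution for diffusion models. arXiv:2306.02174, 2023.

[2] Z. Dai, D. K. Gifford. Ablation based counterfactuals. arXiv:2406.07908, 2024.

[3] J. T. Wang, R. Jia. Data Banzhaf: a robust data valuation framework for machine learning. AISTATS, 2023.

[4] J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25, 2024.

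[5] T. Alberts, Y. Xu, Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.

[6] S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

[7] A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Mat. Sb.* 93, 1974. A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Mat. Sb.* 111, 1980.

[8] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

[9] A. V. Shaposhnikov. Some remarks on Davie's uniqueness theorem. *Proc. Edinb. Math. Soc.* 59, 2016.

[10] G. Da Prato, F. Flandoli, E. Priola, M. Röckner. Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift. *Ann. Probab.* 41, 2013.

[11] L. Anzeletti, O. Butkovsky, M. Gerencsér, A. Shaposhnikov. Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift. arXiv:2512.25003, 2025.

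[12] L. Wresch. Path-by-path uniqueness of infinite-dimensional stochastic differential equations. arXiv:1706.07720, 2017.

[13] O. Butkovsky, L. Mytnik. Regularization by noise and flows of solutions for a stochastic heat equation. *Ann. Probab.* 47, 2019.

[14] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[15] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.

[16] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[17] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[19] E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 2006.

[20] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[21] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
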